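# Constraint Roll-outs of Unequal Length in Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling out all constraints of an approximate linear program to length $t$ reduces its error factor from the horizon $H$ to $H/t$. We ask what can be achieved when only the *mean* length is limited. With a fixed basis, unequal lengths gain at most a constant in the worst case. With one added feature, which carries no information about the rewards, both the mean length and the error factor can be $O(\ln H)$. We determine the optimal trade-off to within an additive 1 for policy evaluation, and with its leading constant for control. In control, the best factor changes from polynomial to logarithmic in $H$ as the mean length passes $\ln H$.

## 1. Introduction

Large Markov decision processes (MDPs) are often solved by restricting the value function to the span of a few features. Approximate linear programming (ALP) imposes this restriction on the linear program of the MDP. Its solution is an upper bound on the optimal value function. Its error is at most $2H$ times the best error available in the span, where $H=1/(1-\gamma)$ (de Farias & Van Roy, 2003).

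Petrik and Zilberstein (2009) attribute this loss to virtual loops and reduce it by rolling out constraints. Roll-outs of discounted length $t$ replace $2H$ by $2K$, where $Kt=H$. Because long roll-outs are expensive, they suggest expanding only some constraints. This raises a question: how should a budget of roll-out steps be divided among the states, and what error does it guarantee?

To our knowledge, $Kt=H$ is still the best general guarantee. Later work softens the constraints (Desai et al., 2012), combines them linearly (Lakshminarayanan et al., 2018), or uses multi-step inequalities of a common length (Wang et al., 2015; Yang et al., 2026).

In this paper we answer the question for roll-outs and added features that are chosen without knowledge of the rewards or the basis.

* With one action, the optimal trade-off is the curve $KH^{1/K}=tH^{1/t}$, $K\ne t$, completed by the point $K=t=\ln H$. This is exact up to adding 1 to each coordinate (Theorem 9).
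* With several actions, the least mean length that guarantees an integer factor $K$ is $(1+o(1))K(H^{1/K}-K^{1/K})$ as $H/K\to\infty$ (Theorem 11).

One added feature attains these bounds, and no number of features that is sublinear in the number of states improves them.

We first define the framework and show that selecting constraints is not enough by itself. We then construct the roll-outs, prove the matching lower bounds, and evaluate the guarantees numerically.

## 2. Framework

Consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, rewards $r$, discount $\gamma\in(0,1)$ and optimal value function $v^*$. Let $c>0$ be a distribution on $\mathcal S$, and let $\|\cdot\|_{1,c}$ be the $c$-weighted $L_1$ norm. The basis $M$ satisfies $\mathbf 1\in\operatorname{span}(M)$, and its representational error is $\epsilon_1=\min_x\|Mx-v^*\|_\infty$. Execution traces are sampled with a fixed stationary policy $\beta$, whose transition matrix is $P$. We write $\mathrm I\{\cdot\}$ for an indicator and set $\gamma^\infty=0$.

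**Definition 1.** A *scheme* consists of added features $\Psi$ and, for each starting state, a stopping time $\tau\in\{1,2,\dots,\infty\}$. Whether $\tau=i$ is determined by the history $S_0,A_0,\dots,S_i$. The solution $\tilde v$ minimizes $c^{\mathsf T}v$ over $v\in\operatorname{span}(M,\Psi)$ subject to

$$v(s)\ge \mathbf E^\pi_s\Big[\sum_{i<\tau}\gamma^i r(S_i,A_i)+\gamma^\tau v(S_\tau)\Big]\quad\text{for all states $s$ and policies }\pi. \tag{2.1}$$

The *length* at $s$ is $\ell(s)=\mathbf E^\beta_s\sum_{i<\tau}\gamma^i$. A scheme may be drawn at random, once, but may not depend on $r$ or $M$. It *achieves* $(K,t)$ if

$$\mathbf E\,c^{\mathsf T}\ell\le t,\qquad \mathbf E\|\tilde v-v^*\|_{1,c}\le 2K\epsilon_1\quad\text{for all } r \text{ and } M.$$

For a given $\gamma$, a pair is *achievable* for a class of MDPs if it is achieved on every $n$-state member, for all $c$ and $\beta$, with at most $m(n)=o(n)$ added features.

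The length is the expected number of simulator calls in a trace that is cut with probability $1-\gamma$ after each step. A common roll-out of $d$ steps has $t=H(1-\gamma^d)$ and $K=1/(1-\gamma^d)$, so $Kt=H$.

Petrik and Zilberstein index constraints by action sequences. This agrees with (2.1) when transitions are deterministic or there is one action, which covers all our lower bounds. Bellman equations with stopping times are also familiar from options and temporal-difference learning (Sutton et al., 1999; Yu et al., 2018).

Write $f=v-v^*$. The function $v^*$ satisfies (2.1), with equality for optimal policies. Hence the condition

$$f(s)\ge \mathbf E_s^\pi[\gamma^\tau f(S_\tau)] \tag{2.2}$$

implies the constraint for $\pi$, and is equivalent to it when $\pi$ is optimal. Iterating (2.2) shows that every feasible $v$ satisfies $v\ge v^*$. The program therefore minimizes $\|v-v^*\|_{1,c}$.

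A simple cycle shows why the added feature is needed. The example applies to every method of selecting constraints, including those that use the rewards or the dual solution.

**Proposition 2.** *Let $K\ge1$ and $H>K+1$. There are a deterministic one-action MDP and a basis for which any stopping times that give error at most $2K\epsilon_1$ without added features have mean length at least $H/(4K+4)$.*

*Proof.* Take the cycle $0\to1\to\dots\to n-1\to0$ with $n=\lceil H/(K+1)\rceil-1$, uniform $c$, and $M=\mathbf 1$. Choose rewards so that $v^*(i)=-i/n$. Then $2\epsilon_1\le1$, so $f=\tilde v-v^*$ has mean at most $K$ and maximum at most $K+1$. If the roll-out from $i$ had $\tau<n-i$, then (2.2) would give

$$\tau/n=f(i+\tau)-f(i)\le(1-\gamma^\tau)f(i+\tau)\le\tau(K+1)/H,$$

contrary to the choice of $n$. Since $n<H/2$, it follows that $\ell(i)\ge(n-i)/2$. The mean is at least $(n+1)/4$. □

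## 3. Roll-out by Levels

We give each state a level in $\{1,\dots,k\}$ and let $R_j$ be the set of states of level at most $j$. A roll-out from a state $s$ of level $j$ follows one of two rules.

* The *strict* rule stops at the first time $i\ge1$ with $S_i\in R_{j-1}\cup\{s\}$.
* The *weak* rule stops at the first time $i\ge1$ with $S_i\in R_j$.

Such hierarchies are familiar from skip lists (Pugh, 1990). The closest analogue of our result is due to Dinitz et al. (2010). They construct metric spanning trees with depth $O(k)$ and relative weight $O(kn^{1/k})$, or the reverse, and show that these orders are optimal on a line. Our setting differs in that trajectories are random, may merge and revisit states, and may be controlled.

The error is bounded by a variant of the Lyapunov argument of de Farias and Van Roy (2003), in which returns to the starting state cost nothing.

**Lemma 3.** *Suppose that $g\in\operatorname{span}(M,\Psi)$ satisfies, for all $s$ and $\pi$,*

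$$g(s)-1\ge\mathbf E_s^\pi\big[\gamma^\tau\big(g(S_\tau)-\mathrm I\{S_\tau=s\}\big)\big]. \tag{3.1}$$

*Then $\|\tilde v-v^*\|_{1,c}\le2\epsilon_1c^{\mathsf T}g$.*

*Proof.* Shifting a best approximation by a constant gives $v^*+e\in\operatorname{span}(M)$ with $0\le e\le2\epsilon_1$. Put $f=e+2\epsilon_1(g-\mathbf 1)$. For all states $s$ and $x$,

$$f(x)\le e(s)+2\epsilon_1\big(g(x)-\mathrm I\{x=s\}\big).$$

Thus (3.1) implies (2.2), and $v^*+f$ is feasible. Finally, $f\le2\epsilon_1g$. □

Under the strict rule, the level itself satisfies (3.1) on every trajectory. Any assignment of $k$ levels therefore gives the factor $k$. It remains to choose levels that make the roll-outs short.

### 3.1. Selection of Levels

Let $L=I-\gamma P$, and let $L_U$ be its principal submatrix on $U$. For $R\subseteq\mathcal S$ and $q\ge0$, let $G_R^q$ be $(L_{\mathcal S\setminus R}+qI)^{-1}$, padded with zeros, and put $G_R=G_R^0$. The entry $G_R(s,x)$ is the expected discounted number of visits to $x$ before hitting $R$. By the Neumann series, the entries of $G^q_R$ are nonnegative and nonincreasing in $q$ and $R$.

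For $\Delta>0$, a *$\Delta$-enlargement* of $R$ is a random set $R'\supseteq R$ drawn with probability proportional to $\Delta^{|R'\setminus R|}\det L_{\mathcal S\setminus R'}$. This is a set of roots in a random spanning forest of the kind studied by Avena and Gaudillière (2013). Parts (a) and (b) below are essentially known from their work and, for positive definite matrices, from Mutný et al. (2020). Part (d) lets us nest the sets without loss.

**Lemma 4.** *Let $R'$ be a $\Delta$-enlargement of $R$, and let $x\notin R$. Then:*

*(a) $\mathbf E\,G_{R'}=G_R^\Delta$.*

*(b) $\mathbf P[x\in R']=\Delta G_R^\Delta(x,x)$.*

*(c) $\mathbf E\big[\mathrm I\{x\in R'\}/G_{R'\setminus\{x\}}(x,x)\big]\le\Delta$.*

*(d) $\mathbf E\,G_{R'}^q\le G_R^{q+\Delta}$ entrywise, for every $q\ge0$.*

*Proof.* Let $U=\mathcal S\setminus R$. Every matrix $B$ on $U$ satisfies

$$\det(B+\Delta I)=\sum_{V\subseteq U}\Delta^{|U\setminus V|}\det B_V.$$

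Differentiating in each entry of $B$ at $B=L_U$ gives (a).

For $W\supseteq R$ with $x\notin W$, Cramer's rule gives

$$\mathbf P[R'=W\cup\{x\}]=\Delta\,G_W(x,x)\,\mathbf P[R'=W].$$

Summing over $W$ and using (a) gives (b). Dividing by $G_W(x,x)$ before summing gives (c).

For (d), place an infinite stack of independent cards under each $x\in U$. A card reads "move to $y$", "halt" or "mark", with probabilities proportional to $\gamma P(x,y)$, $1-\gamma$ and $\Delta$. Repeatedly remove any cycle of moves formed by the top cards.

The cycle-popping theorem (Propp & Wilson, 1998) states that this process ends almost surely, with a result independent of the order of removal. Each cycle-free configuration results with probability proportional to the product of its card probabilities. By the matrix-tree theorem, the configurations with marked set $V$ have total weight $\Delta^{|V|}\det L_{U\setminus V}$. Thus $R$ together with the marked states has the law of $R'$.

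Now overwrite each card independently by "halt" with probability $q/(1+\Delta+q)$. The new stacks generate a $\Delta$-enlargement $R''$ for the matrix $L+qI$. Every cycle removed from the new stacks consists of unchanged cards, so the same removals can be made first in the original stacks. Marks are never removed, and hence $R''\subseteq R'$. Applying (a) to $L+qI$ gives $\mathbf E\,G^q_{R'}\le\mathbf E\,G^q_{R''}=G_R^{q+\Delta}$. □

The two lemmas lead to the following theorem.

**Theorem 5.** *Let $k\ge1$ be an integer, $b=H^{1/k}$ and $u_k=k(b-1)+1$. With one added feature:*

*(i) every MDP has a scheme that achieves $(k,u_k)$;*

*(ii) every one-action MDP has schemes that achieve $(u_k/b,u_k)$ and $(u_k,u_k/b)$.*

*The bound on the expected length holds at every state. In (i), the error bound holds for every draw of the scheme.*

*Proof.* Let $\theta_j=b^j/H$ and $\Delta_j=\theta_j-\theta_{j-1}$. Set $R_0=\emptyset$ and $R_k=\mathcal S$. For $0<j<k$, let $R_j$ be a $\Delta_j$-enlargement of $R_{j-1}$. Put $h_j=G_{R_j}\mathbf 1$.

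Since $G_\emptyset^q\mathbf 1=\mathbf 1/(q+\theta_0)$, induction with Lemma 4(d) gives $\mathbf E\,G_{R_j}^q\mathbf 1\le\mathbf 1/(q+\theta_j)$ for $j<k$. Therefore, at every state and for $0<j<k$,

$$\Delta_j\,\mathbf E\,h_{j-1}\le b-1,\qquad \Delta_j\,\mathbf E\,G_{R_{j-1}}^{\Delta_j}\mathbf 1\le1-1/b,\qquad \mathbf E\,h_{k-1}\le b. \tag{3.2}$$

We will use $u_k=(k-1)(b-1)+b$ and $u_k/b=(k-1)(1-1/b)+1$. When treating level $j$, we condition on $R_{j-1}$ and work on $U=\mathcal S\setminus R_{j-1}$. Let $\ell_j$ equal $\ell$ on level $j$ and zero elsewhere.

*Length of the strict rule.* Splitting a trajectory at its returns to $s$ gives $\ell(s)=h_{j-1}(s)/G_{R_{j-1}}(s,s)$ when $s$ has level $j$. For $j<k$, Lemma 4(b) then bounds the conditional mean of $\ell_j$ by $\Delta_jh_{j-1}$. Also $\ell_k\le h_{k-1}$. By (3.2), $\mathbf E\,\ell\le u_k$. Taking the level as the added feature proves (i).

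*Length of the weak rule.* On level $j$ we have $\ell=\mathbf 1+\gamma Ph_j$ and $h_j=0$. Outside $R_j$ we have $Lh_j=\mathbf 1$. Thus $\ell_j=\mathbf 1-L_Uh_j$ on $U$. For $j<k$, Lemma 4(a) shows that its conditional mean is

$$\mathbf 1-L_U(L_U+\Delta_jI)^{-1}\mathbf 1=\Delta_jG_{R_{j-1}}^{\Delta_j}\mathbf 1.$$

Since $\ell_k\le1$, (3.2) gives $\mathbf E\,\ell\le u_k/b$.

*The feature for one action.* For either rule, define

$$Q(s,x)=\mathbf E_s[\gamma^\tau\mathrm I\{S_\tau=x\}],\qquad w(x)=1-Q(x,x),\qquad g=(I-Q)^{-1}w.$$

Then $g$ satisfies (3.1) with equality, and it remains to bound $\mathbf E\,g$.

Concatenate roll-outs along one trajectory, and call their starting times, including 0, *stops*. Then $g(s)$ is the expected sum of $\gamma^iw(S_i)$ over the stops $i$. Let $g_j$ be the contribution of stops at level $j$, and let $T_j\ge0$ be the hitting time of $R_j$. Under both rules, every finite $T_j$ is a stop, and the levels of successive stops never increase.

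*Factor of the strict rule.* Stops at level $j$ occur only if $T_j<T_{j-1}$, and all of them are then at $x=S_{T_j}$. Since $w(x)/(1-Q(x,x))=1$,

$$g_j(s)=\mathbf E_s[\gamma^{T_j}\mathrm I\{T_j<T_{j-1}\}].$$

This function equals 1 on level $j$, and $L_Ug_j=0$ outside $R_j$. Hence $g_j=\mathbf 1-G_{R_j}L_U\mathbf 1$ on $U$. For $j<k$, its conditional mean is again $\Delta_jG_{R_{j-1}}^{\Delta_j}\mathbf 1$. Since $g_k\le1$, we obtain $\mathbf E\,g\le u_k/b$.

*Factor of the weak rule.* The stops at level $j$ are exactly the visits to $R_j$ before $T_{j-1}$. At such a state, $w(x)=1/G_{R_j\setminus\{x\}}(x,x)$. Hence

$$g_j(s)=\sum_{x\in U}G_{R_{j-1}}(s,x)\,\frac{\mathrm I\{x\in R_j\}}{G_{R_j\setminus\{x\}}(x,x)}.$$

For $j<k$, Lemma 4(c) bounds the conditional mean by $\Delta_jh_{j-1}(s)$. Since $g_k\le h_{k-1}$, we obtain $\mathbf E\,g\le u_k$. Lemma 3 now gives (ii). □

### 3.2. Levels without a Model

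The construction above uses the transition probabilities. When the states are weighted by their visitation frequencies, independent random labels suffice.

**Proposition 6.** *Suppose that $c^{\mathsf T}=(1-\gamma)\alpha^{\mathsf T}L^{-1}$ for a distribution $\alpha$, as holds when $c$ is stationary. Draw the levels independently with $\mathbf P[s\in R_j]=\theta_j$ for $1\le j\le k$. Then the strict rule, with the level as added feature, achieves $(k,u_k)$.*

*Proof.* Draw a trajectory from $\alpha$ and start a roll-out at every time. Let $N_i$ count those started by time $i$ that continue past time $i$. Exchanging sums gives $\mathbf E\,c^{\mathsf T}\ell=(1-\gamma)\sum_i\gamma^i\mathbf EN_i$.

Fix the trajectory up to time $i$, and list its distinct states by their last visits, most recent first. A roll-out is counted only if it starts at a last visit and no earlier entry of the list has a lower level. The expected count at a level $j\ge2$ is thus at most $\Delta_j\sum_{d\ge0}(1-\theta_{j-1})^d=b-1$. At level 1 it is at most $\theta_1(i+1)$, whose discounted average is $\theta_1H=b$. □

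## 4. Optimal Trade-off

The lower bounds use two MDPs with $n$ states. In $\mathcal U_n$ there is one action, and the next state is uniform. In $\mathcal D_n$ there are $n$ actions, each leading to its own state, and $\beta$ is uniform. In both, $c$ is uniform and $M=\mathbf 1$.

Draw $N=\lceil\sqrt{n(m(n)+1)}\rceil$ independent uniform states. Let $Z$ be the set they form and $\hat c$ their empirical distribution. Set

$$r(s,a)=\mathbf 1_Z(s)-\gamma\,\mathbf E[\mathbf 1_Z(S_1)\mid s,a].$$

Then $v^*=\mathbf 1_Z$, every policy is optimal, and $2\epsilon_1\le1$. For a deterministic scheme, let $t_n$ be its mean length and $K_n$ its error averaged over the sample.

For an integrable random variable $Y\ge1$ with independent copies $Y_0,Y_1,\dots$, define

$$D(z)=(1-\gamma)z+\gamma\,\mathbf E[z-Y]_+,\qquad J(Y)=\mathbf E\sup_{z\ge1}\frac{[z+1-Y]_+}{D(z)},$$

$$\sigma=\inf\{i\ge1:\gamma^iY_i\le Y_0-1\}.$$

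The next lemma reduces the features and stopping times to the law of $Y$.

**Lemma 7.** *Consider deterministic schemes along a sequence $n\to\infty$ with $\limsup K_n\le K<\infty$. There are a subsequence and a variable $Y\ge1$ with $\mathbf EY\le K$ such that:*

*(a) on $\mathcal U_n$, $\liminf t_n\ge J(Y)$;*

*(b) on $\mathcal D_n$, $\liminf\mathbf P_c^\beta[\tau>i]\ge\mathbf P[\sigma>i]$ for every $i$.*

*If no features are added, then $Y$ is constant.*

*Proof.* The sets $\{v\le z\}$ with $v\in\operatorname{span}(\mathbf 1,\Psi)$ have VC dimension at most $m(n)+1=o(N)$. Their probabilities under $\hat c$ and $c$ therefore differ uniformly by $o(1)$, with probability tending to one (Vapnik & Chervonenkis, 1971). The sum

$$\sum_{i\ge0}\gamma^i\,\big|\mathbf P^\beta_{\hat c}[\tau>i]-\mathbf P^\beta_c[\tau>i]\big|$$

has mean at most $H/\sqrt N$, so it too is $o(1)$ with probability tending to one. Errors are nonnegative, so some sample with both properties has error at most $K+o(1)$. Fix such a sample and put $f=\tilde v-\mathbf 1_Z\ge0$.

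The laws of $f$ under $c$ are tight. Along a subsequence they converge to that of some $Y$ with $\mathbf EY\le K$. Since $c(Z)\to0$, the laws of $\tilde v$ under $c$, and hence under $\hat c$, have the same limit. As $\tilde v\ge1$ on $Z$, we have $Y\ge1$. Without added features $\tilde v$ is constant, and so is $Y$.

(a) For $s\in Z$ and $z\ge1$, (2.2) gives

$$\begin{aligned}z+1-\tilde v(s)&\le z(1-\mathbf E_s\gamma^\tau)+\mathbf E_s\big[\gamma^\tau[z-f(S_\tau)]_+\big]\\&\le\ell(s)\big((1-\gamma)z+\gamma c^{\mathsf T}[z-f]_+\big).\end{aligned}$$

The last step uses the independence of $S_{i+1}$ and the event $\{\tau>i\}$. Divide by the bracket, maximize over a finite set of $z$, average under $\hat c$, and pass to the limit. Enlarging the finite set to a dense one gives (a).

(b) Every action sequence is a policy. For $S_0\in Z$, (2.2) thus gives $\gamma^\tau f(S_\tau)\le\tilde v(S_0)-1$ on every trajectory. Hence $\tau>i$ whenever $\gamma^jf(S_j)>\tilde v(S_0)-1$ for all $1\le j\le i$. This is an open condition on independent variables, so the portmanteau theorem gives (b). □

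Random schemes are covered by convexity. Suppose that $\Gamma\subseteq[0,\infty)^2$ is closed, convex and upward closed, and contains all limit points of $(K_n,t_n)$ for deterministic schemes. Then it contains every achievable pair $(K,t)$. Otherwise a linear functional with positive coefficients strictly separates $(K,t)$ from $\Gamma$. For each $n$, some draw of the scheme gives this functional at most its value at $(K,t)$. The resulting pairs are bounded and have a limit point outside $\Gamma$, a contradiction.

### 4.1. One Action

Define

$$\Phi(K,t)=\int_0^1\frac{Kt\,d\theta}{\theta K+(1-\theta)t}=\frac{\ln(t/K)}{1/K-1/t},$$

with $\Phi(K,K)=K$ and $\Phi=0$ on the axes. As an average of weighted harmonic means, $\Phi$ is nondecreasing, concave and homogeneous of degree one, and hence superadditive. It is symmetric, and $\Phi\le\sqrt{Kt}$ because the logarithmic mean is at least the geometric mean. Moreover,

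$$\Phi(1-1/b,\;b-1)=\ln b\qquad(b\ge1). \tag{4.1}$$

We will use the theorem of Gantmacher and Krein that a square matrix whose minors are all nonnegative has real, nonnegative eigenvalues (Pinkus, 2010, Chapter 5).

**Lemma 8.** *Every integrable $Y\ge1$ satisfies $\Phi(\mathbf EY,J(Y))\ge\ln H$.*

*Proof.* Since $D(z)\ge z/H$ and the numerator in $J$ is at most $z$, we have $|J(Y)-J(Y')|\le(H+H^2)\mathbf E|Y-Y'|$. We may therefore assume that $Y$ takes finitely many values.

Let $\xi$ be the right-continuous quantile function of a variable that equals 0 with probability $1-\gamma$ and is distributed as $Y$ otherwise. Then $D(z)=\int_0^1[z-\xi]_+$. For each value $y$ of $Y$, let $q(y)$ be the largest $q\le1$ with $\int_0^q\xi\le q(y-1)$. It is nondecreasing in $y$ and at least $1-\gamma$.

If $q(y)<1$, then $z=\xi(q(y))\ge1$ gives $D(z)=q(y)(z+1-y)$. If $q(y)=1$, the ratio in $J$ tends to 1 as $z\to\infty$. Hence $J(Y)\ge\mathbf E[1/q(Y)]$.

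Cut $[1-\gamma,1)$ at the jumps of $\xi$ and at the points $q(y)$. Let the $i$-th interval from the left have length $p_i$ and $\xi$-value $y_i$. Put $\lambda_i=1/q(y_i)$, and let $j(i)$ count the intervals to the left of $q(y_i)$. Then $p^{\mathsf T}\mathbf 1=\gamma$, $p^{\mathsf T}y\le\mathbf EY$ and $p^{\mathsf T}\lambda\le J(Y)$. Define

$$Q_{ij}=\lambda_ip_j\,\mathrm I\{j\le j(i)\},\qquad C_{ij}=\lambda_ip_j\,\mathrm I\{j>j(i)\}.$$

By construction $Qy\le y-\mathbf 1$. So $Q$ has spectral radius below 1, and $(I-Q)^{-1}\mathbf 1\le y$. Also $(I+C)\mathbf 1=\lambda$, which gives

$$(I+C)(I-\mathbf 1p^{\mathsf T})=I-Q. \tag{4.2}$$

Because $j(i)$ is nondecreasing, every square submatrix of either indicator matrix has a zero row, has two equal rows, or is triangular with unit diagonal. Thus all minors of $C$ and $Q$ are nonnegative. The eigenvalues $b_i$ of $I+C$ and $b_i'$ of $(I-Q)^{-1}$ are therefore real and at least 1.

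Taking determinants in (4.2) gives

$$\ln H=\sum_i\ln b_i+\sum_i\ln b_i'.$$

Taking the trace of $C+Q=\lambda p^{\mathsf T}$ gives

$$J(Y)\ge p^{\mathsf T}\lambda=\sum_i(b_i-1)+\sum_i(1-1/b_i').$$

Finally, (4.2) implies $\mathbf 1p^{\mathsf T}(I-Q)^{-1}=(I-Q)^{-1}-(I+C)^{-1}$. Taking traces gives

$$\mathbf EY\ge p^{\mathsf T}(I-Q)^{-1}\mathbf 1=\sum_i(1-1/b_i)+\sum_i(b_i'-1).$$

The lemma follows from these three relations, (4.1), and the symmetry and superadditivity of $\Phi$. □

**Theorem 9.** *For one-action MDPs, every achievable pair satisfies $\Phi(K,t)\ge\ln H$. Conversely, if $\Phi(K,t)\ge\ln H$, then $(K+1,t+1)$ is achievable with one added feature.*

*Proof.* The first claim follows from Lemmas 7(a) and 8 and the convexity of $\{\Phi\ge\ln H\}$.

For the converse, scale the pair down so that $\Phi(K,t)=\ln H$. Suppose that $K<t$. By (4.1) and homogeneity, there is $\kappa>0$ with

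$$K=\kappa(1-H^{-1/\kappa}),\qquad t=\kappa(H^{1/\kappa}-1).$$

Take $k=\lceil\kappa\rceil$ in Theorem 5(ii). The expression for $t$ decreases in $\kappa$, so $u_k\le t+1$. Also $u_k/b=(k-1)(1-H^{-1/k})+1\le K+1$. The case $K>t$ is symmetric.

If $K=t=\ln H$, choose between the two schemes with a fair coin. Both coordinates are then at most

$$k\sinh\frac{\ln H}{k}+\frac{1+H^{-1/k}}2=\ln H+1-\frac{\ln H}{2k}+O(k^{-2}),$$

which is below $\ln H+1$ for large $k$. □

### 4.2. Several Actions

With one action, mean length 2 already gives a factor below $2\sqrt H$. The weak rule achieves this by descending through the levels on average. A controller may be able to avoid the descent, and the next lemma shows that no other rule overcomes this.

**Lemma 10.** *For $\delta\in(0,1)$, let $F(\kappa)=\kappa\big((\delta^2H/\kappa)^{1/\kappa}-1\big)$. Every pair achievable for all MDPs satisfies $t\ge F\big(1+K/(1-\delta)^2\big)$.*

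*Proof.* The representation

$$F(\kappa)=\sup_{b>0}\big\{b\ln(\delta^2H/\kappa)-(b\ln b-b+1)\kappa\big\}$$

shows that $F$ is convex and nonincreasing. By Lemma 7(b), Fatou's lemma and the convexity argument, it suffices to prove $\mathbf E\sum_{i<\sigma}\gamma^i\ge F(k)$ for $k=\lceil\mathbf EY/(1-\delta)^2\rceil$.

Put $x_j=1+j(1-\delta)$ and $p_j=\mathbf P[Y<x_j]$. Then $p_0=0$, and $p_k\ge\delta$ by Markov's inequality. Let $T$ be the largest integer with $\gamma^T\ge1-\delta/k$.

Condition on $x_{j-1}\le Y_0<x_j$, where $1\le j\le k$. If $1\le i\le T$ and $Y_i\ge x_{j-1}$, then $x_{j-1}\le k$ gives

$$\gamma^iY_i\ge x_{j-1}-\delta=x_j-1>Y_0-1.$$

The conditional mean of $\sum_{i<\sigma}\gamma^i$ is thus at least $\rho(p_{j-1})$, where $\rho(p)=\sum_{i=0}^T\gamma^i(1-p)^i$.

We have $\rho(0)\ge1/\eta$ with $\eta=k/(\delta H)$. Expanding $1-(1-p)^i$ as a geometric sum gives $\rho(0)-\rho(p)\le p\,\rho(p)\rho(0)$, so $\rho(p)\ge1/(p+\eta)$. By the inequality of arithmetic and geometric means,

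$$\mathbf E\sum_{i<\sigma}\gamma^i\ge\sum_{j=1}^k\Big(\frac{p_j+\eta}{p_{j-1}+\eta}-1\Big)\ge k\big((\delta/\eta)^{1/k}-1\big)=F(k).\qquad\square$$

**Theorem 11.** *For an integer $K\ge1$, let $t^*$ be the infimum of the $t$ for which $(K,t)$ is achievable for all MDPs. As $H/K\to\infty$,*

$$t^*=(1+o(1))\,K\big(H^{1/K}-K^{1/K}\big),$$

*uniformly in $K$. One added feature suffices for the upper bound.*

*Proof.* Write $\Lambda=\ln(H/K)$ and $\chi(x)=(e^x-1)/x$. The claimed value is $t_0=K^{1/K}\Lambda\,\chi(\Lambda/K)\ge\Lambda$.

*Upper bound.* If $K\le\Lambda^3$, Theorem 5(i) suffices, because $u_K-t_0=K(K^{1/K}-1)+1=o(\Lambda)$.

Otherwise, put $k=\lceil\Lambda^2\rceil$ and $T=\lceil2kH/K\rceil$. Construct $k$ levels for the horizon $H'=kT$. Use the strict rule, but stop at time $T$ at the latest. For large $\Lambda$ we have $k\le K/2$, and so $\gamma^TK\le K-k$. Hence the level plus $K-k$ satisfies (3.1), and the factor is at most $K$. For $i<T$ we have $(1-1/H')^i\ge1-1/k$. Since $\ln H'=\Lambda+O(\ln\Lambda)$, the expected length is at most

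$$\frac{k\big((H')^{1/k}-1\big)+1}{1-1/k}=(1+o(1))\Lambda.$$

*Lower bound.* Passing to subsequences, we may assume that $K/\ln H$ either tends to zero or is bounded away from zero.

In the first case, Theorem 9 and $\Phi\le\sqrt{Kt}$ give $t/\ln H\to\infty$. In particular $t>K$, and $\Phi(K,t)\ge\ln H$ rearranges to $t\ge KH^{1/K}H^{-1/t}\ge(1-o(1))t_0$.

In the second case, $K\to\infty$ and $\Lambda/K$ is bounded. For fixed $\delta$, Lemma 10 gives

$$t\ge(1-o(1))\,\Lambda\,\chi\big((1-\delta)^2\Lambda/K\big).$$

Since $K^{1/K}\to1$, letting $\delta\to0$ completes the proof. □

The theorem shows a threshold at mean length $\ln H$. With the budget $t=\alpha\ln H$, the best factor is $H^{1-\alpha+o(1)}$ for fixed $0<\alpha<1$, and $\Theta(\ln H)$ for fixed $\alpha>1$.

Petrik and Zilberstein point to a second cost of roll-outs: a $d$-step constraint involves $|\mathcal A|^d$ action sequences. In the worst case, this exponent cannot be reduced.

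**Proposition 12.** *(a) Without added features, every achievable pair satisfies $Kt\ge H$, even for one-action MDPs.*

*(b) Fix $\gamma$ and $K>1$, and let $d$ be the least positive integer with $1/(1-\gamma^d)\le K$. Deterministic schemes on $\mathcal D_n$ with factor $K$ and $o(n)$ added features roll out $\Omega(|\mathcal A|^d)$ action sequences per state on average, as $n\to\infty$.*

*Proof.* (a) In Lemma 7, $Y$ is a constant $y\le K$. Taking $z=y$ gives $J(Y)\ge H/y$, and the region $\{Kt\ge H\}$ is convex.

(b) Apply Lemma 7(b) to any subsequence, and let $y\le K$ be the least point of the support of $Y$. For $i<d$ we have $\gamma^iy>y-1$. Thus $\sigma\ge d$ whenever $Y_0$ is close enough to $y$, which has positive probability. Hence $\liminf\mathbf P_c^\beta[\tau\ge d]>0$. The mean number of action sequences that reach depth $d$ is $n^d\,\mathbf P_c^\beta[\tau\ge d]$. □

## 5. Numerical Comparison

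The table gives the mean length that guarantees error at most $2K\epsilon_1$ in every MDP. The entries evaluate the bounds and are not experimental measurements.

| $\gamma$ | $K$ | Common length, $H/K$ | Theorem 5, $u_K$ |
|---|---|---|---|
| 0.99 | 2 | 50 | 19 |
| 0.99 | 4 | 25 | 9.7 |
| 0.9999 | 2 | 5000 | 199 |
| 0.9999 | 4 | 2500 | 37 |
| 0.9999 | 8 | 1250 | 18.3 |

With one action, length and factor can be exchanged. For $\gamma=0.9999$, mean length 4 gives the factor 37, whereas a common length of 4 gives about 2500.

## 6. Conclusion

We determined how much roll-out is needed for a given ALP error factor. Unequal lengths give essentially no worst-case improvement by themselves. Together with one reward-independent feature, they replace the trade-off $Kt=H$ by one in which both quantities can be logarithmic.

The cost we measured is the length of sampled traces. It does not include constructing the feature, which in Proposition 6 needs only random labels, or searching over actions, which Proposition 12 shows can remain exponential. The sharp lower bounds concern schemes fixed before the rewards are known, and the bound for control uses many actions. The optimal trade-off remains open for a fixed number of actions greater than one, and for stopping rules that adapt to the rewards.
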